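# Seven Is the Critical Dimension for the Second-Order Relationship Between the Maximum Principle and Dynamic Programming for Stochastic Wave Equations in Strictly Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study controlled stochastic wave equations in a bounded smooth domain $G\subset\mathbb R^n$, driven by one Brownian motion. The coefficients are random, act pointwise, and have bounded second derivatives in the state; the drift and diffusion are also Lipschitz. Lü and Gao state that, in every dimension, the two adjoint processes of such a system give an element of the second-order superdifferential of the value function. We obtain three results. (1) The statement is true for $n\le6$, and for $n=7$ if $G$ is strictly convex. (2) It is false in every domain when $n\ge8$. (3) For strictly convex $G$, $n\ge8$ and costs of at most quadratic growth, the value function has a first-order upper expansion along optimal trajectories with remainder $o(|z|^{(n+3)/(n-2)})$, and this remainder is optimal. If $G$ is strictly convex and the diffusion is affine in the state, the critical dimension is $8$ and the optimal exponent above it is $(n+4)/(n-2)$.

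**2020 Mathematics Subject Classification.** 93E20, 60H15, 35L71.

**Key Words:** maximum principle; dynamic programming; stochastic wave equation; Strichartz estimate; critical dimension.

## 1 Introduction

The maximum principle (PMP) describes an optimal trajectory through adjoint processes, while dynamic programming (DPP) describes it through the value function $V$. For stochastic differential equations, Zhou [16] (see also [15, Chapter 5]) connected the two without assuming that $V$ is smooth. If $p$ and $P$ are the first- and second-order adjoint processes along an optimal state $\overline X$, then
$$\{-p(t)\}\times[-P(t),\infty)\subset D_x^{2,+}V(t,\overline X(t)).\tag{1.1}$$

First-order relations for deterministic evolution equations go back to Cannarsa and Frankowska [4]. Chen and Lü [5] extended (1.1) to stochastic evolution equations, Hu, Liu and Tang [8] treated recursive costs, and Lü and Gao [11, Theorem 3.3] allowed random coefficients. Related semiconcavity estimates are in [6]. Both [5] and [11] require the coefficients to have bounded second Fréchet derivatives on the state space. This is restrictive for nonlinearities that act pointwise. Stannat and Wessels [14] handle such nonlinearities directly, for the heat equation on an interval.

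In [11, Section 4], the abstract theorem is applied to a stochastic wave equation with pointwise nonlinearities in any dimension. Its differentiability hypothesis can fail for that equation (Remark 4.1). This leaves the following question.

**Problem (D).** In which dimensions does (1.1) hold for stochastic wave equations, and what replaces it in the others?

We solve Problem (D) for strictly convex domains, and our counterexamples work in every smooth bounded domain. The positive result uses a gain of one derivative for the adjoint processes, the Strichartz estimates of [9], and the method of Brzeźniak and Millet [3] for transferring such estimates to stochastic convolutions. The counterexamples use focusing spherical waves, the classical obstruction to $L^p$ estimates for the wave equation [10]. A related loss of regularity, for solution maps of supercritical deterministic wave equations, is due to Brenner and Kumlin [1]. We know of no earlier dimension threshold for (1.1).

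We now fix the notation. Let $W$ be a real Brownian motion on $[0,T]$ with augmented natural filtration $\{\mathcal F_t\}$, and write $\mathbb E_t=\mathbb E(\cdot\,|\mathcal F_t)$. Let $G\subset\mathbb R^n$ be a bounded domain with smooth boundary. We call $G$ *strictly convex* if the second fundamental form of $\partial G$ is positive definite. The norm of $L^\gamma(G)$ is $\|\cdot\|_\gamma$. Put
$$H=H_0^1(G)\times L^2(G),\qquad |z|^2=\|\nabla z^{(1)}\|_2^2+\|z^{(2)}\|_2^2,\qquad Az=(z^{(2)},\Delta z^{(1)}).$$
The operator $A$ is skew-adjoint and generates a unitary group $S(\cdot)$. The letters $c,\mathcal C$ denote positive deterministic constants.

Let $U\subset L^2(G)$ be nonempty, closed and bounded. Controls are progressively measurable $U$-valued processes. The state $X=(y,y_s)$ is the mild solution of
$$\begin{cases}dy_s=\big(\Delta y+a(s,y,u)\big)ds+b(s,y,u)\,dW(s)&\text{in }(t,T]\times G,\\ y=0&\text{on }(t,T]\times\partial G,\\ X(t)=\zeta.\end{cases}\tag{1.2}$$
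The cost and the value function are
$$\mathcal J(t,\zeta;u)=\mathbb E_t\Big[\int_t^T\!\!\int_Gf(s,y,u)\,dxds+\int_Gh(y(T))\,dx\Big],\qquad V(t,\zeta)=\operatorname*{essinf}_u\mathcal J(t,\zeta;u).$$
Here $a,b,f$ are progressively measurable real functions of $(s,\omega,r,u)$, with $r,u\in\mathbb R$, and $h(\omega,r)$ is $\mathcal F_T$-measurable. All four are $C^2$ in $r$. We assume:

**(H1)** *For $\varphi=a,b$, we have $|\varphi(s,0,u)|\le\mathcal C(1+|u|)$ and $|\varphi_r|+|\varphi_{rr}|\le\mathcal C$.*

**(H2)** *We have $|f(s,0,u)|+|h(0)|\le\mathcal C(1+u^2)$, $|f_r(s,0,u)|+|h_r(0)|\le\mathcal C(1+|u|)$ and $|f_{rr}|+|h_{rr}|\le\mathcal C$.*

Some of our counterexamples satisfy a further condition.

**(B)** *The coefficients and their first two $r$-derivatives are continuous in $(s,r,u)$, the functions $a,b$ are uniformly Lipschitz in $u$, and $|f_r|+|h_r|\le\mathcal C$.*

Together, (H1), (H2) and (B) imply the conditions (B1)–(B2) of [11, Section 4].

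**Problem (OP).** Given $X_0\in H$, minimize $\mathcal J(0,X_0;u)$ over all controls.

An optimal pair is denoted by $(\overline X,\bar u)$, and $\bar y=\overline X^{(1)}$.

Section 2 gives estimates for the state and the adjoint processes. Section 3 contains the positive result, Theorem 3.1. Section 4 contains the counterexamples and the resulting thresholds, Theorem 4.1 and Corollary 4.1. A lemma on free waves is proved in the Appendix.

## 2 Estimates for Problem (OP)

### 2.1 Preliminaries

By (H1) and Gronwall's inequality, two solutions of (1.2) with the same control satisfy
$$\sup_{s\in[t,T]}\mathbb E_t|X(s)-X'(s)|^4\le\mathcal C|\zeta-\zeta'|^4.\tag{2.1}$$
Hence $\mathcal J(t,\cdot\,;u)$ is locally Lipschitz, uniformly in $u$, and $V(t,\cdot)$ has a continuous version. For square integrable $\mathcal F_t$-measurable $\zeta$, this version satisfies
$$V(t,\zeta)\le\mathcal J(t,\zeta;u),\qquad V(t,\overline X(t))=\mathcal J(t,\overline X(t);\bar u)\qquad\text{a.s.}\tag{2.2}$$
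These are the usual consequences of the DPP; see [11, Section 2.3]. Their proofs need only the Lipschitz dependence on $\zeta$ and the pasting of controls at time $t$.

The superdifferential $D_x^{2,+}V(t,\zeta)$ consists of the pairs $(p',P')$, with $p'\in H$ and $P'$ bounded and self-adjoint, such that
$$V(t,\zeta+z)-V(t,\zeta)\le\langle p',z\rangle+\tfrac12\langle P'z,z\rangle+o(|z|^2)\quad\text{as }z\to0.$$
The reverse inequality defines $D_x^{2,-}V(t,\zeta)$. Intervals of operators refer to the order of quadratic forms.

### 2.2 Space-time estimates

Write $L^\alpha L^\gamma=L^\alpha(t,T;L^\gamma(G))$. We use the following consequence of the work of Ivanovici, Lascar, Lebeau and Planchon. Their estimate is local in time, and it extends to $[0,T]$ by conservation of energy.

**Lemma 2.1** ([9]). *Let $n\ge3$, let $G$ be strictly convex, and let $\alpha,\gamma\in(2,\infty)$ satisfy*
$$\frac1\alpha+\frac n\gamma=\frac n2-1,\qquad\frac1\alpha<\Big(\frac{n-1}2-\frac14\Big)\Big(\frac12-\frac1\gamma\Big).$$
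*Then $\|(S(\cdot)z)^{(1)}\|_{L^\alpha(0,T;L^\gamma(G))}\le\mathcal C|z|$ for all $z\in H$.*

We treat four cases together. Each has an exponent $m\in(1,2]$ and two spaces $\mathcal X,\mathcal Y$.

| Case | Assumptions | $m$ | $\mathcal X$ | $\mathcal Y$ |
|---|---|---|---|---|
| I | $n\le6$ | $2$ | $L^4L^3$ | $L^2L^3$ |
| II | $n\ge7$ | $\frac{n+2}{n-2}$ | $L^{2m}L^{\frac{2n}{n-2}}$ | $L^2L^{\frac{2n}{n-2}}$ |
| III | $n\ge7$, $G$ strictly convex | $\frac{n+3}{n-2}$ | $L^{2m}L^{\frac{2mn}{n+2}}$ | $L^2L^{\frac{2n}{n-2}}$ |
| IV | $n\ge8$, $G$ strictly convex, $b_{rr}\equiv0$ | $\frac{n+4}{n-2}$ | $L^{m+1}L^{m+1}$ | $L^{m+1}L^{m+1}$ |

In each case, Hölder's inequality gives
$$\int_t^T\!\!\int_G|\Lambda|\,|\xi|^m\,dxds\le\|\Lambda\|_{\mathcal Y}\|\xi\|_{\mathcal X}^m.\tag{2.3}$$

**Lemma 2.2.** *Let $Z$ be the mild solution of $dZ=(AZ+\Psi_0)ds+\Psi_1dW$ on $[t,T]$, where $\Psi_0,\Psi_1$ are progressively measurable and $H$-valued. In each of Cases I–IV, for $k=2,4$,*
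$$\mathbb E_t\|Z^{(1)}\|_{\mathcal X}^k\le\mathcal C\Big[|Z(t)|^k+\mathbb E_t\Big(\int_t^T(|\Psi_0|^2+|\Psi_1|^2)\,ds\Big)^{k/2}\Big].$$

*Proof.* Put $\Phi_sz=\mathbf 1_{(s,T)}(\cdot)\,(S(\cdot-s)z)^{(1)}$. We first check that $\Phi_s:H\to\mathcal X$ is bounded uniformly in $s$.

In Cases I and II this is the Sobolev embedding. In Cases III and IV, write $\mathcal X=L^\alpha L^\gamma$. Direct substitution gives $1/\alpha+n/\gamma=n/2-1$. The quantity $\alpha(1/2-1/\gamma)$ equals $\frac5{n-2}-\frac2n$ in Case III and $\frac3{n-2}$ in Case IV, so it is at least $\frac3{n-2}$. Since $\frac{n-1}2-\frac14>\frac{n-2}2$, Lemma 2.1 applies.

The mild formula can be written as the $\mathcal X$-valued identity
$$Z^{(1)}=\Phi_tZ(t)+\int_t^T\Phi_s\Psi_0(s)\,ds+\int_t^T\Phi_s\Psi_1(s)\,dW(s).$$
Both exponents of $\mathcal X$ lie in $[2,\infty)$, so $\mathcal X$ has martingale type 2. Therefore $\mathbb E\|\int\Psi\,dW\|_{\mathcal X}^k\le\mathcal C\,\mathbb E(\int\|\Psi\|_{\mathcal X}^2ds)^{k/2}$ for progressively measurable $\Psi$; see [2, 3]. Applying this after multiplication by the indicator of an arbitrary event in $\mathcal F_t$ proves the lemma. ∎

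### 2.3 The adjoint processes

Fix an optimal pair. A bar over a coefficient means evaluation along $(\bar y,\bar u)$. The first-order adjoint equation is the linear $H$-valued equation
$$dp=-(A^*p+g)\,ds+q\,dW,\qquad p(T)=-\big((-\Delta)^{-1}\bar h_r,0\big),\tag{2.4}$$
where
$$g=\big((-\Delta)^{-1}(\bar a_r\hat p+\bar b_r\hat q-\bar f_r),0\big),\qquad\hat p=p^{(2)},\quad\hat q=q^{(2)}.$$
It has a unique square integrable mild solution [12, Chapter 4]. Define
$$\mathscr H(s,x,r)=\hat p\,a(s,r,\bar u)+\hat q\,b(s,r,\bar u)-f(s,r,\bar u).$$
Let $\Lambda=1+|\hat p|+|\hat q|$ in Cases I–III, and $\Lambda=1+|\hat p|$ in Case IV. Then $|\mathscr H_{rr}|\le\mathcal C\Lambda$.

**Lemma 2.3.** *In each of Cases I–IV, $\mathbb E\|\Lambda\|_{\mathcal Y}^2<\infty$.*

*Proof.* By (H1) and (H2), both $g$ and $p(T)$ are square integrable with values in $D(A)$. Regard $g$ as given and solve (2.4) in the Hilbert space $D(A)$. By uniqueness in $H$, the solution is $(p,q)$. Thus
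$$\sup_s\mathbb E|Ap(s)|^2+\mathbb E\int_0^T|Aq(s)|^2ds<\infty.$$
The first components of $Ap$ and $Aq$ are $\hat p$ and $\hat q$. The Sobolev embedding now settles Cases I–III.

Since $A^*=-A$ and $S$ is a group, $Z=Ap$ is also a mild solution of the forward equation $dZ=(AZ-Ag)ds+Aq\,dW$. In Case IV we have $\mathcal X=\mathcal Y$, so Lemma 2.2 with $k=2$ finishes the proof. ∎

For $z\in H$, let $\eta^z$ solve
$$d\eta_s=(\Delta\eta+\bar a_r\eta)\,ds+\bar b_r\eta\,dW,\qquad(\eta,\eta_s)(t)=z,$$
with the Dirichlet condition. The second-order adjoint process is defined by
$$\langle P(t)z,z'\rangle=\mathbb E_t\Big[\int_t^T\!\!\int_G\overline{\mathscr H}_{rr}\,\eta^z\eta^{z'}dxds-\int_G\bar h_{rr}\,\eta^z(T)\eta^{z'}(T)\,dx\Big],\tag{2.5}$$
whenever the right side is a bounded form. This is the identity that determines $P(t)$ for a relaxed transposition solution: take zero forcing terms in [11, Definition 3.1].

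If $m=2$, then (2.3) and Lemma 2.2 bound the right side by $\mathcal C\big(1+(\mathbb E_t\|\Lambda\|_{\mathcal Y}^2)^{1/2}\big)|z||z'|$. By Lemma 2.3 and extension from a countable dense rational subspace, $P(t)$ is then almost surely a bounded self-adjoint operator.

## 3 Relationships between PMP and DPP for Problem (OP)

**Theorem 3.1.** *Assume (H1)–(H2), and let $(\overline X,\bar u)$ be an optimal pair. For each $t\in[0,T]$, the following statements hold almost surely.*

*(i) Suppose that $n\le6$; or that $n=7$ and $G$ is strictly convex; or that $n=8$, $G$ is strictly convex and $b_{rr}\equiv0$. Then (1.1) holds, and*
$$D_x^{2,-}V(t,\overline X(t))\subset\{-p(t)\}\times(-\infty,-P(t)].$$

*(ii) In each of Cases II–IV, if $m<2$, then*
$$V(t,\overline X(t)+z)-V(t,\overline X(t))\le-\langle p(t),z\rangle+o(|z|^m)\quad\text{as }z\to0.\tag{3.1}$$

*Proof.* The situations in (i) are exactly those with $m=2$. We prove all estimates for $z$ in a countable dense subset of the unit ball of $H$, outside a single null set. The resulting bounds for $V$ extend to the whole ball by continuity. Below, $\iint$ denotes the integral over $(t,T)\times G$.

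**Step 1.** We derive an exact formula for the increment of the cost.

Let $y^z$ solve (1.2) with initial state $\overline X(t)+z$ and control $\bar u$. Put $\xi=y^z-\bar y$ and $\eta=\eta^z$. By (2.1), its analogue for the linear equation, and Lemma 2.2,
$$\sup_s\mathbb E_t\big(\|\nabla\xi(s)\|_2^4+\|\nabla\eta(s)\|_2^4\big)+\mathbb E_t\big(\|\xi\|_{\mathcal X}^4+\|\eta\|_{\mathcal X}^4\big)\le\mathcal C|z|^4.\tag{3.2}$$
For $\varphi=a,b,f,h,\mathscr H$, write $\rho_\varphi=\varphi(\bar y+\xi)-\varphi(\bar y)-\varphi_r(\bar y)\xi$. The duality between (2.4) and the equation for $(\xi,\xi_s)$ gives
$$-\mathbb E_t\int_G\bar h_r\xi(T)\,dx-\langle p(t),z\rangle=\mathbb E_t\iint\big(\hat p\rho_a+\hat q\rho_b+\bar f_r\xi\big).$$
Combining this with (2.2), we obtain
$$V(t,\overline X(t)+z)-V(t,\overline X(t))\le-\langle p(t),z\rangle+\mathcal R(z),\qquad\mathcal R(z)=\mathbb E_t\Big[\int_G\rho_h\,dx-\iint\rho_{\mathscr H}\Big].\tag{3.3}$$

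For $N\in\mathbb N$, put $e_N=(\mathbb E_t\|\Lambda\mathbf 1_{\{\Lambda>N\}}\|_{\mathcal Y}^2)^{1/2}$. By Lemma 2.3 and dominated convergence, $e_N\to0$ almost surely. By (2.3) and (3.2),
$$\mathbb E_t\iint\Lambda\mathbf 1_{\{\Lambda>N\}}\big(|\xi|^m+|\eta|^m\big)\le\mathcal Ce_N|z|^m.\tag{3.4}$$

**Step 2.** We prove (ii).

The assumptions give
$$|\rho_a|+|\rho_b|\le\mathcal C\min\{|\xi|,\xi^2\},\qquad|\rho_f|\le\mathcal C\xi^2,\qquad|\rho_h|\le\mathcal C\xi(T)^2,\tag{3.5}$$
and $\rho_b=0$ in Case IV. Hence
$$|\rho_{\mathscr H}|\le\mathcal CN\xi^2+\mathcal C\Lambda\mathbf 1_{\{\Lambda>N\}}|\xi|^m.$$
It follows that $|\mathcal R(z)|\le\mathcal CN|z|^2+\mathcal Ce_N|z|^m$. Divide by $|z|^m$, let $z\to0$, and then let $N\to\infty$. This proves (3.1).

**Step 3.** We identify the quadratic term when $m=2$.

Now $n\le8$, so $H_0^1(G)\subset L^{8/3}(G)$ and
$$\sup_s\mathbb E_t\int_G|\xi(s)|^{8/3}dx\le\mathcal C|z|^{8/3}.\tag{3.6}$$
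The difference $\xi-\eta$ solves the linearized equation with zero initial state and forcing terms $\rho_a,\rho_b$. By (3.5), these are bounded by $\mathcal C|\xi|^{4/3}$. Gronwall's inequality and (3.6) give $\sup_s\mathbb E_t\|\xi(s)-\eta(s)\|_2^2\le\mathcal C|z|^{8/3}$. Therefore
$$\sup_s\mathbb E_t\int_G|\xi(s)^2-\eta(s)^2|\,dx\le\mathcal C|z|^{7/3}.\tag{3.7}$$

For $\delta\in\{1,\frac12,\frac13,\dots\}$, let
$$\kappa_{N,\delta}=\mathbf 1_{\{\Lambda\le N\}}\sup_{|r|\le\delta}\big|\mathscr H_{rr}(\bar y+r)-\mathscr H_{rr}(\bar y)\big|.$$
This function is bounded by $\mathcal CN$ and tends to zero pointwise as $\delta\to0$. We split according to whether $\Lambda>N$ and whether $|\xi|>\delta$. Taylor's formula yields
$$\Big|\rho_{\mathscr H}-\tfrac12\overline{\mathscr H}_{rr}\eta^2\Big|\le\mathcal C\Lambda\mathbf 1_{\{\Lambda>N\}}(\xi^2+\eta^2)+\kappa_{N,\delta}\,\xi^2+\mathcal CN\big(|\xi^2-\eta^2|+\delta^{-2/3}|\xi|^{8/3}\big).$$
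By (3.4), (3.6), (3.7) and Hölder's inequality, the conditional expectation of the integral of the right side is at most
$$\mathcal C\Big[e_N+\Big(\mathbb E_t\iint\kappa_{N,\delta}^4\Big)^{1/4}\Big]|z|^2+\mathcal CN\delta^{-2/3}|z|^{7/3}.$$
The terminal term is estimated in the same way, using (3.6) and (3.7) at $s=T$. It needs no truncation, because $h_{rr}$ is bounded. Letting $z\to0$, $\delta\to0$ and $N\to\infty$, in this order, we obtain
$$\mathcal R(z)=-\tfrac12\langle P(t)z,z\rangle+o(|z|^2).$$

**Step 4.** Together with (3.3), this proves (1.1). If $(p',P')\in D_x^{2,-}V(t,\overline X(t))$, it also gives
$$\langle p'+p(t),z\rangle+\tfrac12\langle(P'+P(t))z,z\rangle\le o(|z|^2).$$
Hence $p'=-p(t)$ and $P'\le-P(t)$. ∎

## 4 Examples showing sharpness

In this section $G$ is any bounded smooth domain. We treat two situations together:

- $\nu=3$ and $n\ge8$. Here $a=0$, and the nonlinearity is in the diffusion.
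- $\nu=4$ and $n\ge9$. Here $b=0$, and all data are deterministic.

In both, $n\ge\nu+5$. Put
$$\mathcal D(t,z)=V(t,z)+V(t,-z)-2V(t,0).$$

**Theorem 4.1.** *Fix one of these situations and $t_*\in(0,T)$. For each of (i) and (ii) below, there are a set $U$ and data satisfying (H1)–(H2), with $h=0$ and $f$ affine in $r$, that have the following properties. Problem (OP) with $X_0=0$ has an optimal control. Every optimal pair has $\overline X\equiv0$ and $P\equiv0$. For each $t\in[0,t_*]$, there is a deterministic sequence $0\ne z_k\to0$ in $H$ for which the stated limit holds almost surely.*

*(i) The data also satisfy (B), and*
$$\liminf_{k\to\infty}\frac{\mathcal D(t,z_k)}{|z_k|^{(n+\nu+1)/(n-2)}}>0.$$

*(ii) For a prescribed function $\varpi:(0,\infty)\to(0,\infty)$ with $\varpi(0+)=0$,*
$$\lim_{k\to\infty}\frac{\mathcal D(t,z_k)}{\varpi(|z_k|)\,|z_k|^{(n+\nu)/(n-2)}}=\infty.$$

The mechanism for $\nu=3$ is as follows. A wave of energy $\varepsilon^{n-2}$ can focus to height one on a space-time region of diameter $\varepsilon$. There it switches on the noise, which emits a second wave. At distance of order one, this wave has height $\varepsilon^{3/2}\varepsilon^{(n-1)/2}$ on a shell of thickness $\varepsilon$. A bounded cost gradient correlated with the emitting Brownian increment then records a change of order $\varepsilon^{(n+4)/2}$. This is of at least the order of the energy exactly when $n\ge8$.

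*Proof.* The proof has five steps.

**Step 1.** We construct the wave profiles.

Choose an even $\beta\in C_c^\infty(\mathbb R)$ with $\beta\ge0$, $\beta=0$ on $[-1,1]$ and $\beta(2)>0$. Choose a radial $\Xi_0\in C_c^\infty(B(0,1))$ with $\Xi_0(0)=2$. Let $\Xi(\tau,x)$ be the free wave in $\mathbb R^n$ with Cauchy data $(\Xi_0,0)$.

By the decay estimate (5.1), there is $\tau_0\ge1$ such that $|\Xi|\le1/2$ for $|\tau|\ge\tau_0$. Thus $F=\beta(\Xi)$ is smooth, radial in $x$, nonnegative and nonzero. It is supported in $\{|\tau|\le\tau_0,\ |x|\le1+|\tau|\}$.

Let $\Theta$ solve $\Theta_{\tau\tau}-\Delta\Theta=F$, with $\Theta=0$ for $\tau\le-\tau_0$. For $\tau\ge\tau_0$ it is a radial free wave with smooth compactly supported data. It is nonzero, because $\int\Theta_\tau\,dx=\iint F>0$ there. By Lemma 5.1, there are $\iota\in\{-1,1\}$, $\sigma_0\in\mathbb R$ and $\delta>0$ such that
$$\iota\,\Theta(\tau,x)\ge c|x|^{-(n-1)/2}\quad\text{if }|x|\text{ is large and }\big|\tau-|x|-\sigma_0\big|\le\delta.\tag{4.1}$$

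**Step 2.** We define the control problem.

After a translation, choose $\ell\in(0,1)$ and $R>0$ with
$$B(0,5\ell)\subset G\subset B(0,R),\qquad[t_*-\ell,\,t_*+4\ell]\subset[0,T].$$
Put $t_k=t_*+2^{-k}\ell$ for $k\ge1$. Starting from $\varepsilon_0=1$, choose $\varepsilon_k>0$ with
$$\varepsilon_k\le\varepsilon_{k-1}/64,\qquad(3\tau_0+|\sigma_0|+\delta)\,\varepsilon_k\le2^{-k-3}\ell.\tag{4.2}$$
In case (ii), require also that $\varpi\big(\|\nabla\Xi_0\|_{L^2(\mathbb R^n)}\,\varepsilon_k^{(n-2)/2}\big)\le4^{-k}$. Define
$$I_k=[t_k-\tau_0\varepsilon_k,\,t_k+\tau_0\varepsilon_k],\qquad J_k=\{\sigma:|\sigma-t_k-\sigma_0\varepsilon_k|<\delta\varepsilon_k\}.$$
Both lie in the window $\{\sigma:|\sigma-t_k|\le2^{-k-3}\ell\}$. The $k$th window is at distance at least $d_k=2^{-k-2}\ell$ from every other window.

Take continuous functions $\chi,\chi_1$ with values in $[0,1]$. We require that $\chi=1$ on $[t_*,t_*+\ell]$, that $\chi$ is supported in $[t_*-\ell,t_*+2\ell]$, and that $\chi_1\not\equiv0$ is supported in $[t_*+2\ell,t_*+4\ell]$. Set
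$$\begin{aligned}\nu=3:&\quad a=0,\quad b=\chi(s)\beta(r),\quad\Omega_k=\{W(t_k+\tau_0\varepsilon_k)>W(t_k-\tau_0\varepsilon_k)\};\\ \nu=4:&\quad b=0,\quad a=\chi(s)\beta(r),\quad\Omega_k=\Omega.\end{aligned}$$
Let
$$\theta_k(\sigma)=\begin{cases}\delta\varepsilon_k-|\sigma-t_k-\sigma_0\varepsilon_k|&\text{on }\Omega_k,\\-1&\text{otherwise}.\end{cases}$$
Then $\theta_k(\sigma)>0$ exactly when $\Omega_k$ occurs and $\sigma\in J_k$.

Put $L_k=2^{-k}\varepsilon_k^{-1/2}$. By (4.2), $L_1\ge4$ and $L_{k+1}\ge4L_k$. Also $\sum L_k^2\varepsilon_k<\infty$. Let
$$M_k=1\ \text{ in case (i)},\qquad M_k=L_k\ \text{ in case (ii)}.$$
Choose a continuous $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[0,R]$ and is supported in $(-R,2R)$. Define $h=0$ and
$$f(s,r,u)=\chi_1(s)\sum_{j\ge1}M_j\,\psi(u-3RL_j)\,\big[\iota r-\theta_j(s-u+3RL_j)\big].$$
The supports in $u$ of the summands are disjoint and locally finite, and $M_j\le\mathcal C|u|$ on the $j$th support. All the events $\Omega_j$ belong to $\mathcal F_{t_*+\ell}$, so $f$ is adapted. Thus (H1)–(H2) hold, and (B) holds in case (i).

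For a constant $M_*$ fixed below, let
$$U=\Big\{u\in L^2(G):\ \|u\|_2\le M_*,\ \ u(x)\in\{0\}\cup\{3RL_j+|x|:j\ge1\}\ \text{ for a.e. }x\Big\}.$$
This set is closed and bounded. From now on, $\theta_j$ stands for $\theta_j(s-|x|)$. At each point $(s,x)$, a control selects either the cost density $0$ or one of the densities $\chi_1M_j(\iota y-\theta_j)$. The selected coefficient $M_j$, viewed as a function of $x$, has $L^2(G)$ norm at most $M_*/(3R)$.

The state does not depend on the control, and $y\equiv0$ if the initial state is zero. In that case the cost density is minimized by
$$\bar u(s,x)=\mathbf 1_{\{s\ge t_*+2\ell\}}\sum_j(3RL_j+|x|)\,\mathbf 1_{\{\theta_j>0\}}.$$
The set $\{x\in G:s-|x|\in J_j\}$ has measure at most $\mathcal C\varepsilon_j$. Hence $\|\bar u(s)\|_2^2\le\mathcal C\sum L_j^2\varepsilon_j$, and we choose $M_*$ so that $\bar u$ is admissible. It is then optimal.

Along $\bar y=0$, all second $r$-derivatives of the data vanish. So (2.5) gives $P\equiv0$ for every optimal pair.

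Fix $t\le t_*$. The $\theta_j$, and the states started from deterministic points at time $t$, are independent of $\mathcal F_t$. In particular,
$$V(t,0)=-\mathbb E\iint\chi_1\sum_jM_j(\theta_j)_+.\tag{4.3}$$

**Step 3.** We approximate the perturbed states.

Write $\varepsilon=\varepsilon_k$ and $\lambda=\varepsilon^{(n-1)/2}$. Constants below do not depend on $k$. Let $\xi^0$ solve the linear Dirichlet wave equation in $G$ with data $(\Xi_0(\cdot/\varepsilon),0)$ at time $t_k$. Let $z_k$ be its Cauchy data at time $t$. By conservation of energy,
$$|z_k|=\|\nabla\Xi_0\|_{L^2(\mathbb R^n)}\,\varepsilon^{(n-2)/2}.\tag{4.4}$$
On $[t_*-\ell,t_*+4\ell]$, finite speed of propagation gives $\xi^0(s,x)=\Xi((s-t_k)/\varepsilon,x/\varepsilon)$. Consequently, on all of $[t,T]$,
$$\chi\,\beta(\pm\xi^0)=F_\varepsilon,\qquad F_\varepsilon(s,x)=F\big((s-t_k)/\varepsilon,\,x/\varepsilon\big).$$

Let $K(s)=\sin(s\sqrt{-\Delta})/\sqrt{-\Delta}$. Write $dB$ for $dW$ if $\nu=3$, and for Lebesgue measure if $\nu=4$. The state started from $\pm z_k$ is $y=\pm\xi^0+w$, where
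$$w(s)=\int_t^sK(s-s')\,\chi(s')\beta(y(s'))\,dB(s').$$
We compare $w$ with
$$w^0(s)=\int_t^sK(s-s')F_\varepsilon(s')\,dB(s'),$$
which is the same for both signs.

Put $\gamma=2n/(n+2)$. The dual Sobolev embedding gives $\|K(s)v\|_2\le\mathcal C\|v\|_\gamma$. Also $\|F_\varepsilon(s)\|_\gamma\le\mathcal C\varepsilon^{(n+2)/2}\mathbf 1_{I_k}(s)$. Hence $(\mathbb E\|w^0(s)\|_2^4)^{1/4}\le\mathcal C\varepsilon^{(n+\nu)/2}$.

The difference $w-w^0$ is the convolution of $K$ with $Q=\chi[\beta(\pm\xi^0+w)-\beta(\pm\xi^0)]$, and $|Q|\le\mathcal C|w|$. By Gronwall's inequality,
$$\sup_s\big(\mathbb E\|w(s)\|_2^4\big)^{1/4}\le\mathcal C\varepsilon^{(n+\nu)/2}.\tag{4.5}$$
Where $\chi\ne0$, we have $|\xi^0|\le1/2$ outside $I_k\times B(0,2\tau_0\varepsilon)$. Since $\beta$ vanishes on $[-1,1]$,
$$|Q|\le\mathcal C|w|\,\mathbf 1_{B(0,2\tau_0\varepsilon)}+\mathcal C\,\mathbf 1_{\{|w|>1/2\}}.$$
Hölder's and Chebyshev's inequalities give $\|Q\|_\gamma\le\mathcal C\varepsilon\|w\|_2+\mathcal C\|w\|_2^{1+2/n}$. With (4.5), we conclude that $y^0=\pm\xi^0+w^0$ satisfies
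$$\sup_s\big(\mathbb E\|y(s)-y^0(s)\|_2^2\big)^{1/2}\le\mathcal C\varepsilon^{(n+\nu+2)/2}.\tag{4.6}$$

Up to time $t_*+4\ell$, the waves $K(s-s')F_\varepsilon(s')$ stay inside $B(0,5\ell)$, so they are rescaled free waves. For $s\in\operatorname{supp}\chi_1$, estimate (5.1) and finite speed of propagation therefore give
$$\big(\mathbb E|y^0(s,x)|^4\big)^{1/4}\le\mathcal C\lambda,\qquad\xi^0(s,x)=w^0(s,x)=0\ \text{ if }s-|x|<t_k-3\tau_0\varepsilon.\tag{4.7}$$

**Step 4.** We bound the cost from below, uniformly over all controls.

All times in this step lie in $\operatorname{supp}\chi_1$. Let $Y=\iota y^0\mathbf 1_{\{|y^0|\le d_k\}}$. By (4.7),
$$\big(\mathbb E\|\iota y^0(s)-Y(s)\|_2^2\big)^{1/2}\le\mathcal C\lambda^2/d_k\le\mathcal C2^k\lambda^2.\tag{4.8}$$
For any control, the $L^2(G)$ bound on the selected coefficient gives the pathwise inequality
$$\int_Gf(s,y,u)\,dx\ge-\chi_1\int_G\sum_jM_j(\theta_j-Y)_+\,dx-\mathcal C\|\iota y-Y\|_2.\tag{4.9}$$
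Its right side is independent of the control and of $\mathcal F_t$.

Suppose that $j>k$. Where $Y\ne0$, the support property in (4.7) and the separation of the windows give $\theta_j\le-d_k\le-|Y|$. Hence $(\theta_j-Y)_+=(\theta_j)_+$ and $Y\mathbf 1_{\{\theta_j>0\}}=0$ everywhere.

For $j\le k$, we use the elementary inequality
$$(\theta_j-Y)_+\le(\theta_j)_+-Y\mathbf 1_{\{\theta_j>0\}}+|Y|\mathbf 1_{\{|\theta_j|\le|Y|\}}.$$
The last term vanishes off $\Omega_j$, because $|Y|<1$. On $\Omega_j$, we have $|\theta_j|=D_j$, where $D_j=\operatorname{dist}(s-|x|,\partial J_j)$ is deterministic. By (4.7) and polar coordinates,
$$\mathbb E\int_G|Y|\mathbf 1_{\{|\theta_j|\le|Y|\}}dx\le\mathcal C\int_G\min\{\lambda,\lambda^4D_j^{-3}\}\,dx\le\mathcal C\lambda^2.$$

Put $\phi=\chi_1\sum_jM_j\mathbf 1_{\{\theta_j>0\}}$, so that $\|\phi(s)\|_2\le\mathcal C$. We integrate (4.9) in time and take the conditional expectation and the infimum over controls. Using (4.3), (4.6), (4.8) and $M_j\le M_k$ for $j\le k$, we obtain
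$$V(t,\pm z_k)-V(t,0)\ge\mathbb E\iint\iota\phi\,(\pm\xi^0+w^0)-\mathcal C\varepsilon^{(n+\nu+2)/2}-\mathcal C(2^k+kM_k)\,\varepsilon^{n-1}.$$
Since $n\ge\nu+5$, we have $n-1\ge\frac{n+\nu+1}2+1$. Also $\varepsilon\le64^{-k}$ and $M_k\ge1$. Adding the inequalities for the two signs gives
$$\mathcal D(t,z_k)\ge2\,\mathbb E\iint\iota\phi\,w^0-o\big(M_k\varepsilon^{(n+\nu+1)/2}\big).\tag{4.10}$$

**Step 5.** We compute the main term.

For $s\in\operatorname{supp}\chi_1$, scaling gives
$$\int_{I_k}K(s-s')F_\varepsilon(s')\,ds'=\varepsilon^2\Theta_\varepsilon(s),\qquad\Theta_\varepsilon(s,x)=\Theta\big((s-t_k)/\varepsilon,\,x/\varepsilon\big).$$

Suppose that $\nu=3$. For $j\ne k$, the event $\Omega_j$ is independent of the centered variable $w^0$, so the $j$th term of $\phi$ contributes zero to (4.10). Let $\Delta_kW$ be the increment of $W$ over $I_k$. Gaussian regression gives $\mathbb E(w^0\,|\,\Delta_kW)=|I_k|^{-1}\Delta_kW\,\varepsilon^2\Theta_\varepsilon$. Hence
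$$\mathbb E(\mathbf 1_{\Omega_k}w^0)=(4\pi\tau_0)^{-1/2}\,\varepsilon^{3/2}\,\Theta_\varepsilon.$$

Suppose that $\nu=4$. Then $w^0=\varepsilon^2\Theta_\varepsilon$. The terms with $j>k$ vanish by (4.7). If $s-|x|\in J_j$ with $j<k$, then $s-|x|-t_k\ge d_k$. By (5.1), $\varepsilon/d_k\le\mathcal C\varepsilon^{1/2}$ and $n\ge9$,
$$|w^0|\le\mathcal C\varepsilon^2\lambda\,(\varepsilon/d_k)^{(n-1)/2}\le\mathcal C\varepsilon^4\lambda.$$
These terms contribute at most $\mathcal C\varepsilon^{(n+7)/2}$ in total, which is absorbed in the error of (4.10).

In both situations, the remaining term is a positive constant times
$$M_k\,\varepsilon^{\nu/2}\int\chi_1(s)\int_{\{s-|x|\in J_k\}}\iota\,\Theta_\varepsilon\,dx\,ds.$$
The inner domain is a shell in $\{\ell\le|x|\le4\ell\}$ of measure at least $c\varepsilon$. For large $k$, (4.1) gives $\iota\Theta_\varepsilon\ge c\lambda$ on it. Therefore
$$\mathcal D(t,z_k)\ge cM_k\,\varepsilon_k^{(n+\nu+1)/2}\quad\text{for all large }k.$$

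By (4.4), the choice $M_k=1$ gives (i). The choice $M_k=2^{-k}\varepsilon_k^{-1/2}$ gives $\mathcal D(t,z_k)\ge c2^{-k}|z_k|^{(n+\nu)/(n-2)}$. Since $\varpi(|z_k|)\le4^{-k}$, this gives (ii). ∎

**Corollary 4.1.** *Let $G$ be strictly convex.*

*(a) The inclusion (1.1) holds, for each $t$ almost surely, for every optimal pair of every problem satisfying (H1)–(H2) if and only if $n\le7$. Among problems with $b_{rr}\equiv0$, it does so if and only if $n\le8$. Both thresholds are unchanged if (B) is imposed.*

*(b) Under (H1)–(H2), the remainder $o(|z|^m)$ in (3.1) cannot be replaced by $O(\varpi(|z|)|z|^m)$ for any fixed positive $\varpi$ with $\varpi(0+)=0$. This applies to Case III with $n\ge8$ and to Case IV with $n\ge9$.*

*Moreover, in any bounded smooth domain and under (H1), (H2) and (B), the set $D_x^{2,+}V(t,\overline X(t))$ can be empty when $n\ge9$. For deterministic systems, it can be empty when $n\ge10$.*

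*Proof.* If $(p',P')\in D_x^{2,+}V(t,0)$, then $\mathcal D(t,z)\le\langle P'z,z\rangle+o(|z|^2)$. The exponent in Theorem 4.1(i) equals $2$ when $n=\nu+5$, which excludes $P'=-P(t)=0$. It is less than $2$ when $n>\nu+5$, which excludes every $P'$. With Theorem 3.1(i), this proves (a) and the last assertion.

For (b), add the supposed improved expansions at $z_k$ and $-z_k$. The linear terms cancel, and the result contradicts Theorem 4.1(ii). ∎

**Remark 4.1.** Theorem 4.1(i) disproves, for $n\ge8$, the conclusion drawn for the hyperbolic example in [11, Section 4]. It does not contradict the abstract result [11, Theorem 3.3]. Hypothesis (S3) of that theorem would imply $\|\beta(v)\|_2\le\mathcal C\|\nabla v\|_2^2$ on $H_0^1(G)$. For $v=\Xi_0(\cdot/\varepsilon)$, the two sides have orders $\varepsilon^{n/2}$ and $\varepsilon^{n-2}$. So (S3) fails for this nonlinearity as soon as $n\ge5$, and Theorem 3.1(i) does not follow from the abstract result.

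**Remark 4.2.** Two points are not settled here. For domains that are not strictly convex, we do not decide (1.1) when $n=7$, nor when $n\in\{7,8\}$ and $b_{rr}\equiv0$. Under (B), for strictly convex $G$ and $n\ge8$, we show only that the best exponent in (3.1) lies between $\frac{n+3}{n-2}$ and $\frac{n+4}{n-2}$.

## 5 Appendix

Let $n\ge2$, and let $v$ solve $v_{\tau\tau}=\Delta v$ in $\mathbb R^{1+n}$ with Cauchy data in $C_c^\infty(\mathbb R^n)$. The classical decay estimate [13, Chapter I] states that
$$|v(\tau,x)|\le\mathcal C(1+|\tau|)^{-(n-1)/2}\big(1+\big||\tau|-|x|\big|\big)^{-(n-1)/2}.\tag{5.1}$$
The constant is uniform over bounded subsets of $C_c^\infty(\mathbb R^n)$.

The next lemma says that the Friedlander radiation field [7] of a nonzero wave does not vanish. This is well known, and we include the short proof for radial waves.

**Lemma 5.1.** *Suppose in addition that $v$ is real, radial and nonzero. Then there are $\iota\in\{-1,1\}$, $\sigma_0\in\mathbb R$ and $c,\delta>0$ such that $\iota v(\tau,x)\ge c|x|^{-(n-1)/2}$ whenever $|x|$ is sufficiently large and $|\tau-|x|-\sigma_0|\le\delta$.*

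*Proof.* Let $\hat v_0(\mu)$ and $\hat v_1(\mu)$ be the radial Fourier transforms of the data. They are real. Put
$$\Gamma(\mu)=(2\pi)^{-n}\big(\hat v_0(\mu)-i\hat v_1(\mu)/\mu\big),\qquad j_n(\rho)=\int_{\mathbb S^{n-1}}e^{i\rho\vartheta_1}d\vartheta.$$
Then
$$v(\tau,x)=\operatorname{Re}\int_0^\infty e^{i\mu\tau}\,\Gamma(\mu)\,j_n(\mu|x|)\,\mu^{n-1}d\mu.$$
By the asymptotics of Bessel functions, there is $c_n>0$ such that $\rho^{(n-1)/2}j_n(\rho)-2c_n\cos\big(\rho-\frac{(n-1)\pi}4\big)$ is bounded and tends to zero as $\rho\to\infty$. The function $\Gamma(\mu)\mu^{(n-1)/2}$ is integrable. Dominated convergence and the Riemann–Lebesgue lemma give
$$\lim_{|x|\to\infty}|x|^{(n-1)/2}\,v(|x|+\sigma,x)=c_n\operatorname{Re}\Big[e^{i(n-1)\pi/4}\int_0^\infty e^{i\mu\sigma}\,\Gamma(\mu)\,\mu^{(n-1)/2}d\mu\Big],$$
locally uniformly in $\sigma$.

After extension to $\mu<0$ by conjugate symmetry, the limit is the Fourier transform of a nonzero integrable function. It is therefore continuous, and it is nonzero at some $\sigma_0$. Take $\iota$ to be its sign there and $\delta$ small. ∎
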